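# On Tensor Train Completion with an Overestimated Rank: Lower Bounds and Sharp Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-adaptive tensor train (TT) completion minimizes the Schatten TT norm over cores whose size $R$ overestimates the true rank. For a tensor with $K$ modes of size $I$, the existing theory asks for at least $I^{\lceil K/2\rceil}$ observations. We determine how far this requirement can be lowered. For fixed $K$, $R$ and incoherence, with $R$ at least twice the true rank, the number of observations needed for exact recovery is $\Theta(I^{2-1/(K-1)})$. For large $K$ and even $I$, with $R$ at least three times the true rank, it is $(I+K^2)KIR^2$ up to logarithms. Both statements hold for every tensor of bounded incoherence. Thus the exponential dependence on $K$ can be removed, but the parameter count $KIR^2$ cannot be reached. The lower bounds come from explicit tensors that use the spare rank to memorize the observations in a small region and vanish on most of that region.

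## 1 Introduction

Tensor completion estimates a multidimensional array from a few of its elements. For tensors of high order, the *tensor train (TT)* model [13] is a natural choice, because a tensor with $K$ modes of size $I$ and TT rank at most $R$ is described by $KIR^2$ numbers.

The true rank is usually unknown. Imaizumi, Maehara and Hayashi [8] deal with this by using the Schatten TT norm [14] as a penalty. To avoid storing the whole tensor, they optimize over TT cores of a prescribed size $R$, which in their synthetic experiments exceeds the true rank. The resulting rank-capped problem is the starting point of their algorithm TT-RALS.

Two questions about this problem remain. First, the error bounds in [8] assume at least $I^{\lceil K/2\rceil}$ observations, with or without the cap. The cap makes the memory polynomial in $K$, and one may ask whether it does the same for the sample size. Second, the statistical price of overestimating the rank is unknown. If the penalty simply removed the superfluous rank, the sample size would hardly depend on $R$.

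In this paper, we answer both questions with matching bounds. For fixed order, the threshold for exact recovery is $\Theta(I^{2-1/(K-1)})$, with no logarithmic gap. For large order, it is
$$
(I+K^2)\cdot KIR^2
$$
up to logarithms. The second factor counts the parameters of the search space, even when the true tensor has rank one. The first factor is the reciprocal of the smallest fraction of elements that must be changed to lower the penalty. Our lower bounds hold for every incoherent tensor, every weighting of the unfoldings, and every regularization coefficient. Our upper bounds concern global minimizers and need no condition on singular values.

## 2 Preliminaries

### 2.1 Notation

Let $I\ge2$ and $K\ge3$. We view a tensor as a real function on $[I]^K$, and products of tensors are elementwise. The symbols $P$ and $\mathbb E$ refer to the uniform distribution on indices. We write $\langle X,X'\rangle=\mathbb E[XX']$ and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The Euclidean, Frobenius and Schatten-1 norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_s$. A *slice* is a set $\{x:x_k=i\}$. Unless stated otherwise, $C,c>0$ are absolute constants that may change from line to line.

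### 2.2 Tensor Train Decomposition

Let $Q_k(X)$ be the matrix with rows indexed by $x_{\le k}$, columns indexed by $x_{>k}$, and elements $X(x)$. Define
$$
\mathcal X_R=\{X:\operatorname{rank}Q_k(X)\le R\ \text{ for }1\le k<K\}.
$$
These are exactly the tensors $X(x)=G_1(x_1)\cdots G_K(x_K)$ in which the matrices $G_k(i)$ have size at most $R\times R$ [13]. The rank of $Q_k$ is subadditive under sums and submultiplicative under products of tensors. Put
$$
|X|_k=I^{-K/2}\|Q_k(X)\|_s,\qquad J(X)=\sum_{k=1}^{K-1}|X|_k .
$$
Up to normalization, $J$ is the Schatten TT norm. We will use the inequalities
$$
\|X\|_2\le|X|_k\le\sqrt{\operatorname{rank}Q_k(X)}\,\|X\|_2 .
$$
For weights $\alpha_k\ge0$, not all zero, let $J_\alpha(X)=\sum_k\alpha_k|X|_k$.

### 2.3 Tensor Completion Problem

Let $X^*\ne0$ be the true tensor, with $r_k=\operatorname{rank}Q_k(X^*)$ and $r=\max_kr_k\le R$. We observe $y_i=X^*(\omega^{(i)})+\epsilon_i$ at $n$ independent uniform indices, and write $\|X\|_\Omega^2=n^{-1}\sum_iX(\omega^{(i)})^2$. In our normalization, problem (6) of [8] is
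$$
\min_{X\in\mathcal X_R}\ \frac1{2n}\sum_{i=1}^n\big(y_i-X(\omega^{(i)})\big)^2+\lambda J(X),\qquad\lambda>0. \tag{1}
$$
Its noiseless counterpart is
$$
\min_{X\in\mathcal X_R}\ J(X)\quad\text{subject to}\quad\|X-X^*\|_\Omega=0. \tag{2}
$$
*Exact recovery* means that $X^*$ is the unique minimizer of (2).

Neither the cap nor the penalty suffices alone. Without the penalty, a cap $R>r$ allows any one unobserved element to be changed freely. Without the cap, the all-ones tensor is not recovered when $n<I^{\lceil K/2\rceil}$, because filling the missing elements with zeros gives $|X|_k\le(n/I^{\lceil K/2\rceil})^{1/2}<1$ for all $k$.

We study the exact penalty, which can be evaluated from the cores in $O(KIR^3)$ time by orthogonalization [13]. TT-RALS replaces it by a sparse random projection. When $R>r$, such a projection cannot give exact recovery unless every element is either observed or read by the projection, again because one element could be changed freely.

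## 3 Construction of Rival Tensors

We call $\tilde X$ an *$\varepsilon$-rival* of $X^*$ for $J_\alpha$ if

- $\|\tilde X-X^*\|_\Omega=0$,
- the segment from $X^*$ to $\tilde X$ lies in $\mathcal X_R$, and
- $J_\alpha(\tilde X)\le(1-\varepsilon)J_\alpha(X^*)$.

Suppose a rival exists and the penalty is $J_\alpha$. By convexity, $X^*$ is then not even a local minimizer of (2). Moreover, for noiseless data and every $\lambda>0$, each minimizer $\hat X$ of (1) satisfies
$$
\|\hat X-X^*\|_2\ge\varepsilon\,r^{-1/2}\|X^*\|_2 . \tag{3}
$$
Indeed, $J_\alpha(\hat X)\le J_\alpha(\tilde X)$ by optimality, while $|\hat X|_k\ge|X^*|_k-\sqrt r\|\hat X-X^*\|_2$ by the subgradient inequality (5) below. Together with $|X^*|_k\ge\|X^*\|_2$, this gives (3). A rival therefore excludes any error bound proportional to $\lambda$, which is the form of the bounds in [8].

All our rivals have the form
$$
\tilde X=X^*1_{H^c}+X^*1_HF. \tag{4}
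$$
Here $H$ is a small region whose deletion lowers the penalty. The $0/1$ tensor $F$ restores the observations in $H$ and little else. It acts as a Bloom filter [2] of low TT rank. The simplest case already applies to a large class of norms.

**Proposition 1.** *Let $X^*$ be the all-ones tensor, and let $f$ be any norm invariant under orthogonal changes of basis in each mode. For every set of $n\le I^2(4I)^{-1/(K-1)}$ indices, some sum $\tilde X$ of two rank-one tensors agrees with $X^*$ on these indices and has $f(\tilde X)<f(X^*)$.*

*Proof.* Some slice $H=\{x_1=i\}$ contains $m\le n/I$ of the indices. Let $T_k$ be the set of their $k$-th coordinates, and use $F=\prod_{k\ge2}1\{x_k\in T_k\}$ in (4). On rank-one tensors, $f$ is a fixed multiple of $\|\cdot\|_2$. Hence
$$
\frac{f(\tilde X)}{f(X^*)}\le\sqrt{1-\frac1I}+\sqrt{\frac1I\Big(\frac mI\Big)^{K-1}}<1-\frac1{2I}+\frac1{2I}=1.\qquad\square
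$$

## 4 Theoretical Analysis

We now treat general tensors. The proofs are in the appendices.

Write the singular value decomposition of the $k$-th unfolding as
$$
X^*(x)=u_k(x_{\le k})^\top\Sigma_k\,v_k(x_{>k}),
$$
where $u_k,v_k$ take values in $\mathbb R^{r_k}$, and $\mathbb E[u_ku_k^\top]$ and $\mathbb E[v_kv_k^\top]$ are identity matrices. Set $u_0=v_K=1$.

**Assumption 2 (Incoherence).** *For all $k$ and $x$, we have $\|u_k(x_{\le k})\|^2\le\nu$ and $\|v_k(x_{>k})\|^2\le\nu$.*

This is the interface incoherence of [3, 4]. If all unfoldings are $\mu$-incoherent, one can take $\nu=\mu r$. The assumption implies $r\le\nu$ and $\max_x|X^*(x)|\le\nu\|X^*\|_2$.

In [8], incoherence is assumed for one unfolding only, and under that weaker assumption no method can use polynomially many observations. To see this, negate one row of the middle unfolding of the all-ones tensor. That unfolding stays perfectly incoherent and the TT rank is at most two, but only a fraction $I^{-\lfloor K/2\rfloor}$ of the elements changes.

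### 4.1 Tensors of Fixed Order

**Theorem 3.** *Let $X^*$ satisfy Assumption 2.*

*(a) Let $R\ge2r$, and fix any weights $\alpha$. If*
$$
n\le\tfrac1{100}\,I^2(16r\nu^2I)^{-1/(K-1)},
$$
*then with probability at least $0.99$, $X^*$ has a $1/(4I)$-rival for $J_\alpha$.*

*(b) Fix $K$, $R$ and $\nu$. There is a constant $C_{K,R,\nu}$ such that, if*
$$
n\ge C_{K,R,\nu}\,I^{2-1/(K-1)},
$$
*then exact recovery holds with probability tending to one as $I\to\infty$, uniformly in $X^*$.*

For $K=3,4,5,6$, the threshold has exponents $3/2,\ 5/3,\ 7/4,\ 9/5$, whereas the requirement in [8] has exponents $2,2,3,3$. Part (b) shows that the one-slice construction of Section 3 is optimal up to a constant factor.

### 4.2 Tensors of Large Order

When $K$ is large, both parts of (4) can be improved. The filter can use many cores to store observations. Also, deleting a region of measure about $K^{-2}$ lowers the penalty even when $I=2$. Let $\Lambda=\log_2(\nu KIR)$.

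**Theorem 4.** *Let $X^*$ satisfy Assumption 2. Suppose that $I$ is even, $R\ge3r$ and $K\ge C\Lambda^2$, and fix any weights $\alpha$. If*
$$
n\le c\,\frac{(I+K^2)\,KI\,(R/r)^2}{\Lambda^4},
$$
*then with probability at least $0.99$, $X^*$ has an $\varepsilon$-rival for $J_\alpha$ with $\varepsilon=1/(8\max\{I,K^2\})$.*

*If $\nu$ is an integer dividing $I$ and $X^*(x)=1\{x_1\le I/\nu\}\,1\{x_K\le I/\nu\}$, the same holds with the bound on $n$ multiplied by $\nu^2$.*

The last tensor has $r=1$ and satisfies Assumption 2. The next theorem gives the matching upper bound and is valid for all $I$ and $K$. Let $S=\sum_k\sqrt{r_k}$ be the sum of root ranks.

**Theorem 5.** *Let $X^*$ satisfy Assumption 2, let $0<\delta<1/2$, and suppose*
$$
n\ge C\nu^2(I\Lambda+K^2)\big(KIR^2\Lambda+\log(1/\delta)\big).
$$

*(a) With probability at least $1-\delta$, every $X\in\mathcal X_R$ satisfies*
$$
J(X)-J(X^*)\ge\tfrac12\|X-X^*\|_2-3S\|X-X^*\|_\Omega .
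$$
*In particular, exact recovery holds.*

*(b) Let the noise be i.i.d. $N(0,\sigma^2)$, independent of the indices, and let*
$$
\lambda\ge\frac{C\sigma}{S}\sqrt{\frac{KIR^2\log n+\log(1/\delta)}n}.
$$
*With probability at least $1-2\delta$, every minimizer of (1) satisfies $\|\hat X-X^*\|_2\le16\lambda S^2$.*

For bounded $\nu$, Theorems 4 and 5 agree up to a factor $O(\Lambda^6)$ for every tensor covered by Theorem 4. For the rank-one example, they show that
$$
\nu^2(I+K^2)KIR^2
$$
is sharp up to logarithms in all four parameters at once. For instance, with $I=2$ and $R=3$, the all-ones tensor needs $K^3$ observations up to logarithms, although the model has only $O(K)$ parameters.

## 5 Related Work

Cai, Li and Xia [4] prove recovery by Riemannian gradient descent when the TT rank is known. Their sample size is about $I^{K/2}$, times factors depending on the rank and the condition number. Budzinskiy and Zamarashkin [3] obtain a sample size polynomial in $K$ under interface incoherence. Their result also uses the exact rank, and it is local. Our rivals show that the corresponding local statement for (2) fails once the rank is overestimated. Trunschke [16] observed that overestimating the rank spoils restricted isometry bounds for unpenalized least squares.

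| Result | Rank cap | Recovery | Sample size | Matching lower bound |
|---|---|---|---|---|
| [8] | none, or core size | convex, or warm start | $I^{\lceil K/2\rceil}$ | |
| [4] | exact rank | algorithmic | $I^{K/2}$, fixed $K$ | |
| [3] | exact rank | local | $K^2I$ | |
| **Theorem 3** | fixed $R\ge2r$ | global minimizer | $I^{2-1/(K-1)}$, fixed $K$ | ✓ |
| **Theorems 4, 5** | $R\ge3r$ | global minimizer | $(I+K^2)KIR^2$, large $K$ | ✓ |

*Table 1: TT completion at bounded true rank and incoherence. Logarithms and condition numbers are omitted.*

Mu et al. [12] prove lower bounds for sums of nuclear norms under Gaussian measurements, without a rank cap. Norms that encode incoherence [18] or elementwise boundedness [6] give a better dependence on $I$ at fixed order, with rank factors exponential in $K$. Our lower bounds are thus statements about the estimator, and not about all methods.

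For the rank-restricted matrix LASSO, Zhang [19] shows that the sharp restricted isometry threshold at global minima does not depend on the search rank. In TT completion, by contrast, the sample size grows quadratically with it.

Our upper bounds use several known ideas. Sign patterns were counted for matrix completion in [15] and for tensor networks in [9]. Such counts show that an interpolant is correct on most elements, but they do not give exact recovery. We combine them with the TT tangent space projector [10], the small-ball method [11], and the principle that sparse arrays are far from incoherent tangent spaces [5]. That a tensor train can store about as many labels as it has parameters is known from the VC lower bounds of [9]. Our filter has to do this for a given set of indices while keeping a small norm.

## 6 Conclusion

We determined the sample complexity of rank-capped Schatten TT norm minimization in two regimes: up to constants for fixed order and cap, and up to logarithms for large order. The cap, introduced to save memory, also makes the sample size polynomial in $K$. The spare rank nevertheless costs a factor $I+K^2$ over the parameter count at large order.

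We do not give an efficient algorithm for the global minimizer, and we do not claim that the noise bound in Theorem 5(b) is optimal. The sharp dependence on a growing $R$ at fixed $K$ remains open, as does the range $r<R<2r$.

## Appendix A: Auxiliary Lemmas

The first lemma measures the effect of deleting a region.

**Lemma 6.** *Partition the range of each of the modes $p+1,\dots,p+q$, and let $1/\theta$ be the number of resulting boxes in $[I]^K$. The average of $|X^*1_{H^c}|_k/|X^*|_k$ over these boxes $H$ is at most $1+\sqrt\theta$ if $p<k<p+q$, and at most $1-\theta/2$ otherwise.*

*Proof.* Let $\phi=\Sigma_k^{1/2}u_k$ and $\psi=\Sigma_k^{1/2}v_k$. Then $X^*=\phi^\top\psi$ and $\mathbb E\|\phi\|^2=\mathbb E\|\psi\|^2=|X^*|_k$. Let $\pi$ be the probability measure with density $\|\phi\|^2\|\psi\|^2/|X^*|_k^2$ with respect to $P$. If $D$ is a product of a set of rows and a set of columns of $Q_k$, the inequality $\|AB^\top\|_s\le\|A\|_F\|B\|_F$ gives
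$$
|X^*1_D|_k\le\sqrt{\pi(D)}\,|X^*|_k .
$$
The average of $\pi(H)$ is $\theta$. Each $H$ is such a product, so the triangle inequality and Jensen's inequality give the first bound. If $k\le p$ or $k\ge p+q$, then $H^c$ is also such a product, and $\sqrt{\pi(H^c)}\le1-\pi(H)/2$ gives the second. $\square$

Next, let $M=\sum_{k<K}u_k^\top v_k$. Then $\max|M|\le K\nu$ and $\|M\|_2\le S$.

**Lemma 7.** *There is an orthogonal projection $\mathsf P$ such that the following hold for every tensor $\Delta$, where $\Delta^\perp=\Delta-\mathsf P\Delta$.*

*(i) $J(X^*+\Delta)-J(X^*)\ge\Phi(\Delta):=\langle M,\Delta\rangle+\|\Delta^\perp\|_2$.*

*(ii) $\mathsf P\Delta=\sum_{k=1}^Kg_k$, where the $g_k$ are orthogonal, belong to $\mathcal X_r$, and have the form $g_k(x)=u_{k-1}(x_{<k})^\top\Gamma_k(x_k)\,v_k(x_{>k})$.*

*(iii) The functions $h_k(i)=\|\Gamma_k(i)\|_F$ satisfy*
$$
|g_k(x)|\le\nu h_k(x_k),\qquad\|h_k\|_2=\|g_k\|_2,\qquad\mathbb Eh_k\le2\nu^3\|\Delta\|_1 .
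$$

*Proof.* For $1\le k<K$, let $\mathsf A_k$ project the columns of the $k$-th unfolding onto the column space of $Q_k(X^*)$. Let $\mathsf B_k$ do the same for rows. Set $\mathsf A_0=\mathsf B_K=\mathrm{Id}$ and $\mathsf A_K=0$.

Fixing $x_k$ in a column of $Q_k(X^*)$ gives a column of $Q_{k-1}(X^*)$. So the ranges of the $\mathsf A_k$ decrease with $k$, and similarly those of the $\mathsf B_k$ increase. Hence the operators $\mathsf D_k=\mathsf A_{k-1}-\mathsf A_k$ are mutually orthogonal projections with sum $\mathrm{Id}$. Since $\mathsf D_k$ acts on the first $k$ modes, it commutes with $\mathsf B_k$. As in [10], put
$$
\mathsf P=\sum_k\mathsf D_k\mathsf B_k,\qquad g_k=\mathsf D_k\mathsf B_k\Delta .
$$
The tensor $g_k$ lies in the range of $\mathsf A_j$ for $j<k$ and in that of $\mathsf B_j$ for $j\ge k$. This proves (ii).

The subgradient inequality for the Schatten-1 norm [17] reads
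$$
|X^*+\Delta|_k\ge|X^*|_k+\langle u_k^\top v_k,\Delta\rangle+|(\mathrm{Id}-\mathsf A_k)(\mathrm{Id}-\mathsf B_k)\Delta|_k . \tag{5}
$$
Since $\mathsf D_k\mathsf A_k=0$, we have $\Delta^\perp=\sum_{k<K}\mathsf D_k(\mathrm{Id}-\mathsf A_k)(\mathrm{Id}-\mathsf B_k)\Delta$. Summing (5) and using $\|\cdot\|_2\le|\cdot|_k$ proves (i).

In (iii), the pointwise bound follows from Assumption 2. Orthonormality gives
$$
h_k(i)^2=\mathbb E[g_k^2\mid x_k=i]\le\nu h_k(i)\,\mathbb E[\,|g_k|\mid x_k=i].
$$
Thus $\|h_k\|_2=\|g_k\|_2$ and $\mathbb Eh_k\le\nu\|g_k\|_1$. For $1\le j<K$, the kernels of $\mathsf A_j$ and $\mathsf B_j$ in the modes on which they act are bounded by $\nu$. So every $\mathsf A_j$ and $\mathsf B_j$ has norm at most $\nu$ on $L^1$, and $\|g_k\|_1\le2\nu^2\|\Delta\|_1$. $\square$

Let $P_n$ be the empirical distribution of the indices. We use two published facts.

**(F1)** *Relative deviations* [1]. Suppose a class of sets has at most $\Pi$ traces on any $2n$ points. With probability at least $1-4\Pi e^{-nt^2/4}$, all its members satisfy $P(A)-P_n(A)\le t\sqrt{P(A)}$. Taking $t=\sqrt\eta/2$, we get $P_n(A)\ge P(A)/2$ whenever $P(A)\ge\eta$, except with probability $4\Pi e^{-n\eta/16}$.

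**(F2)** *Warren's bound*, in the form of [7]. A list of $\ell\ge d$ real polynomials of degree at most $D$ in $d$ variables has at most $(8eD\ell/d)^d$ sign patterns in $\{-,0,+\}^\ell$.

**Lemma 8.** *Let $d=KIR^2+1\le n$ and $\eta>0$. With probability at least $1-4(32eKn/d)^de^{-n\eta/16}$, the following holds for all $X\in\mathcal X_R$ and $\tau\ge0$. If $A=\{|X-X^*|>\tau\}$ has $P(A)\ge\eta$, then $P_n(A)\ge P(A)/2$.*

*Proof.* Membership of $x$ in $A$ is determined by the sign of $(X(x)-X^*(x))^2-\tau^2$. This is a polynomial of degree $2K$ in $\tau$ and the elements of the cores. Apply (F2) and then (F1). $\square$

## Appendix B: Proof of Theorem 3

**Part (a).** By Lemma 6 with $p=0$ and $q=1$, some slice $H=\{x_1=i\}$ satisfies
$$
J_\alpha(X^*1_{H^c})\le\big(1-\tfrac1{2I}\big)J_\alpha(X^*).
$$
This slice does not depend on the sample. Put $m=I(16r\nu^2I)^{-1/(K-1)}$. By Markov's inequality, $H$ contains at most $m$ observations with probability at least $0.99$.

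On this event, take $F$ as in Proposition 1. Then $X^*1_HF\in\mathcal X_r$, so
$$
|X^*1_HF|_k\le\sqrt r\,\nu\|X^*\|_2\sqrt{I^{-1}(m/I)^{K-1}}\le\frac{|X^*|_k}{4I}.
$$
Hence the tensor (4) has $J_\alpha(\tilde X)\le(1-\frac1{4I})J_\alpha(X^*)$, and it agrees with $X^*$ on the observations. The points of the segment are $X^*\big[(1-t1_H)+t1_HF\big]$ for $0\le t\le1$. The bracket is a sum of two rank-one tensors, so the segment lies in $\mathcal X_{2r}$.

**Part (b).** Additional observations preserve exact recovery. So it suffices to take $n=mI$ with $m=\lceil C_1I^{1-1/(K-1)}\rceil$, where $C_1\ge1$ is fixed at the end. Note that $m\ge\sqrt I$. In this proof, $C$ depends on $K,R,\nu$, but not on $C_1$ or $I$.

**Step 1. Properties of the sample.** Let $c_0=3/(8\nu^2)$, $\gamma=c_0/K$ and $c_1=\gamma^2e^{-4}$. The following events hold with probability tending to one.

- **(E1)** If $X\in\mathcal X_R$ and $\|X-X^*\|_\Omega=0$, then $P(X\ne X^*)\le I^{-1/4}$.
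- **(E2)** For all $k$, $i$ and every matrix $\Gamma$, at least $c_0m$ observations lie in $\{x_k=i,\ |u_{k-1}^\top\Gamma v_k|\ge\|\Gamma\|_F/2\}$.
- **(E3)** For all $j\ne k$ and $T,T'\subset[I]$ with $|T'|\le c_1\min\{|T|m,I\}$, at most $\gamma|T|m$ observations lie in $\{x_k\in T,\ x_j\in T'\}$.

Event (E1) follows from Lemma 8 with $\tau=0$ and $\eta=I^{-1/4}$, since $d=O(I)$ and $n\eta\ge I^{5/4}$.

For (E2), let $\|\Gamma\|_F=1$ and $f=u_{k-1}^\top\Gamma v_k$. Then $\mathbb Ef^2=1$ and $|f|\le\nu$, so $P(|f|\ge1/2)\ge3/(4\nu^2)$. Since $f$ does not depend on $x_k$, each set in (E2) has measure at least $2c_0/I$. For fixed $k$ and $i$, these sets are defined by quadratic inequalities in at most $R^2$ variables. By (F1), (F2) and a union bound, (E2) fails with probability at most $CIn^Ce^{-c_0m/8}$, which tends to zero.

For (E3), let $s=|T|\ge1$, $s'=|T'|\ge1$ and $t=\gamma sm$. The count is binomial with mean $sms'/I$, so it reaches $t$ with probability at most $(es'/(\gamma I))^t$. Since $s'\le t/2$, there are at most $(eI/s')^{t/2}$ sets $T'$ of size $s'$. The product of these two bounds is
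$$
\Big(\frac{e^3s'}{\gamma^2I}\Big)^{t/2}\le e^{-t/2}.
$$
Summing over $j$, $k$, $T$ and $s'$ bounds the failure probability by $K^2\sum_{s\ge1}I^{s+1}e^{-\gamma sm/2}$, which tends to zero.

**Step 2. A pointwise bound on the normal part.** Assume (E1)–(E3). Suppose that $X\ne X^*$ is feasible for (2) and $J(X)\le J(X^*)$. Put $\Delta=(X-X^*)/\|X-X^*\|_1$. Since $\Phi$ is positively homogeneous, Lemma 7 gives $\Phi(\Delta)\le0$. Therefore
$$
\|\Delta^\perp\|_2\le K\nu,\qquad\mathbb Eh_k\le2\nu^3 .
$$

By Lemma 7(ii), $\Delta^\perp\in\mathcal X_{(K+2)R}$. Its mode-$k$ fibers therefore span a space of dimension at most $(K+2)^2R^2$, because they are combinations of the elements of the $k$-th core viewed as functions of $x_k$. Choose an orthonormal basis of this space, and let $a_k(i)$ be the Euclidean norm of the vector of its values at $i$. Expanding $\Delta^\perp$ in the product basis and applying the Cauchy–Schwarz inequality, we get
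$$
|\Delta^\perp(x)|\le K\nu\prod_{k}a_k(x_k). \tag{6}
$$
Also $\mathbb E(h_k+a_k^2)\le C_0:=2\nu^3+(K+2)^2R^2$.

**Step 3. Few slices carry a large tangent part.** Fix $k$ and a set $T\subset[I]$ of size $s\ge1$. Put $t_s=\max\{1,I/(sm)\}$. For $j\ne k$, let
$$
T'_j=\{i:h_j(i)+a_j(i)^2>C_0t_s/c_1\}.
$$
Markov's inequality gives $|T'_j|\le c_1I/t_s=c_1\min\{sm,I\}$.

By (E2), at least $c_0sm$ observations $\omega$ have $\omega_k\in T$ and $|g_k(\omega)|\ge h_k(\omega_k)/2$. By (E3), at most $(K-1)\gamma sm<c_0sm$ of them have $\omega_j\in T'_j$ for some $j\ne k$. Take one of the remaining observations, and let $i=\omega_k$. Since $\Delta(\omega)=0$, Lemma 7 and (6) give
$$
\frac{h_k(i)}2\le\nu\sum_{j\ne k}h_j(\omega_j)+K\nu\,a_k(i)\prod_{j\ne k}a_j(\omega_j)\le C\big(1+a_k(i)\big)\,t_s^{(K-1)/2}.
$$

Let $b=h_k/(1+a_k)$, and choose for $T$ the positions of its $s$ largest values. It follows that the $s$-th largest value of $b$ is at most $C+C(I/(sm))^{(K-1)/2}$. Hence $b\le C+b'$, where
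$$
\|b'\|_2^2\le\frac CI\sum_{s\ge1}\Big(\frac I{sm}\Big)^{K-1}\le\frac{CI^{K-2}}{m^{K-1}}\le\frac C{C_1^2}.
$$
Here we used $K\ge3$.

**Step 4. Contradiction.** Let $A=\{\Delta\ne0\}$. By (E1), $\|1_A\|_2\le I^{-1/8}$. For each $k$, Step 3 gives
$$
\mathbb E[1_Ah_k]\le\|1+a_k\|_2\,\|1_Ab\|_2\le C\big(I^{-1/8}+1/C_1\big).
$$
Consequently,
$$
1=\mathbb E[1_A|\Delta|]\le\nu\sum_k\mathbb E[1_Ah_k]+\|1_A\|_2\|\Delta^\perp\|_2\le C\big(I^{-1/8}+1/C_1\big).
$$
This is impossible when $C_1$ and $I$ are large. $\square$

## Appendix C: Proof of Theorem 4

We choose the region $H$, build the filter $F$, and then check that (4) is a rival.

**Step 1. The region.** Let $q$ be the largest integer with $2^q\le(K/(64\Lambda))^2$. Since $K\ge C\Lambda^2$, we have $1\le q\le2\Lambda$. Put $\theta=\min\{1/I,2^{-q}\}$, so that
$$
c(I+K^2)/\Lambda^2\le1/\theta\le\max\{I,K^2\}. \tag{7}
$$
We claim that some box $H$ of measure $\theta$, constraining only modes in $\{2,\dots,\lfloor K/2\rfloor\}$, satisfies
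$$
J_\alpha(X^*1_{H^c})\le(1-\theta/4)J_\alpha(X^*). \tag{8}
$$

If $\theta=1/I$, apply Lemma 6 to the slices of mode 2. Otherwise, draw $p$ uniformly from $\{1,\dots,\lceil K/4\rceil\}$, and let $H$ prescribe uniformly random parities for $x_{p+1},\dots,x_{p+q}$. These modes lie in the allowed range. For each $k$, the event $p<k<p+q$ has probability at most
$$
4q/K\le8\Lambda/K\le\sqrt\theta/8 .
$$
By Lemma 6, the mean of $|X^*1_{H^c}|_k/|X^*|_k$ is at most
$$
1-\frac\theta2+\frac{\sqrt\theta}8\cdot2\sqrt\theta=1-\frac\theta4 .
$$
So some choice of $H$ satisfies (8). It does not depend on the sample.

**Step 2. The filter.** Let $\rho=2^a\ge1$ be the largest power of two with $r(\rho+2)\le R$. Then $\rho\ge R/(4r)$. Let $L=\lfloor K/(4\Lambda)\rfloor$, and let $s$ be the largest integer with $2^s\le L/(14\Lambda)$. The assumption on $K$ gives $s\ge0$. Put
$$
m=2^{s-1}I\rho^2\ge c\,KI(R/r)^2/\Lambda^2 . \tag{9}
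$$
Given any set $W$ of at most $m$ indices, we construct a $0/1$ tensor $F\in\mathcal X_{\rho+1}$. It depends only on the modes after $\lfloor K/2\rfloor$, equals one on $W$, and has $\mathbb EF\le e^{-7\Lambda}$.

Since $s+2a+1\le2\Lambda$, these modes contain $L$ disjoint blocks of $s+2a+1$ consecutive modes. In each block, an index $x$ determines two labels.

- Its *selector* is the list of parities of the first $s$ modes.
- Its *cell* consists of the parities of the next $a$ modes, the full value of the following mode (the *center*), and the parities of the last $a$ modes.

There are $2^s$ selectors and $I\rho^2$ cells. Since $I$ is even, the two labels are uniform and independent under $P$.

In block $j$, some selector is taken by at most $m/2^s=I\rho^2/2$ points of $W$. Let $A_j$ be the set of indices that have this selector and a cell used by none of those points. Then $A_j\cap W=\emptyset$ and $P(A_j)\ge2^{-s-1}$.

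We next bound the rank of $1_{A_j}$. If the center is a column mode of $Q_k$, each nonzero row of $Q_k(1_{A_j})$ is determined by at most $a$ parities. If the center is a row mode, each column is determined by at most $a$ parities. Hence $1_{A_j}\in\mathcal X_\rho$.

Now define
$$
F=\prod_{j=1}^L(1-1_{A_j}).
$$
This tensor equals one on $W$. Each unfolding splits at most one block, so $F\in\mathcal X_{\rho+1}$. The blocks are independent, so $\mathbb EF\le\exp(-L2^{-s-1})\le e^{-7\Lambda}$.

**Step 3. The rival.** Let $W$ be the set of observed indices in $H\cap\{X^*\ne0\}$. Its expected size is at most $n\theta$. For the particular tensor in the theorem, it is at most $n\theta/\nu^2$, because $H$ does not constrain modes $1$ and $K$. In both cases, (7), (9) and the bound on $n$ make the expected size at most $m/100$. So $|W|\le m$ with probability at least $0.99$.

On this event, define $\tilde X$ by (4). It agrees with $X^*$ on all observations. The points of the segment from $X^*$ to $\tilde X$ are $X^*Z_t$, where
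$$
Z_t=1+t1_H(F-1)=(1-t1_H)+t1_HF .
$$
For $k\le\lfloor K/2\rfloor$, the first expression shows that $\operatorname{rank}Q_k(Z_t)\le2$. For larger $k$, the second shows that $\operatorname{rank}Q_k(Z_t)\le\rho+2$. Thus the segment lies in $\mathcal X_R$.

Finally, $X^*1_HF\in\mathcal X_R$. Also $64\nu^2R/\theta^2\le2^{7\Lambda}$, by (7) and $\Lambda\ge2$. Therefore
$$
|X^*1_HF|_k\le\nu\sqrt{R\,\mathbb EF}\,\|X^*\|_2\le\frac\theta8|X^*|_k .
$$
Together with (8), this gives $J_\alpha(\tilde X)\le(1-\theta/8)J_\alpha(X^*)$. $\square$

## Appendix D: Proof of Theorem 5

Let $\eta=c/(\nu^2(I\Lambda+K^2))$. Since $\log(e/\eta)\le C\Lambda+\log(1/c)$, a small enough $c$ ensures
$$
K\nu\sqrt\eta\le\tfrac14,\qquad\nu\sqrt\eta\,\Big(\sqrt K+\sqrt{I\log(e/\eta)}\Big)\le\tfrac14 . \tag{10}
$$
With $d=KIR^2+1$, the hypothesis gives $n\ge C\eta^{-1}\big(d\log(K/\eta)+\log(1/\delta)\big)$. So the event of Lemma 8 has probability at least $1-\delta$. We work on this event.

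**Step 1. Changes on a small set increase the penalty.** Let $W$ be a tensor supported on a set $A$ with $P(A)\le\eta$. We show that
$$
\Phi(W)\ge\tfrac12\|W\|_2 . \tag{11}
$$

Apply Lemma 7 to $W$, and put $g=\mathsf PW$. We first prove $\|g\|_2\le\|W\|_2/4$, for which we may assume $g\ne0$. The variables $h_k(x_k)$ are independent under $P$. They lie in $[0,\sqrt I\|g_k\|_2]$, and their means sum to at most $\sqrt K\|g\|_2$. For $V=\sum_k(h_k-\mathbb Eh_k)$, Hoeffding's inequality gives
$$
P(V>t)\le\exp\big(-2t^2/(I\|g\|_2^2)\big).
$$
Hence
$$
\mathbb E[1_AV_+^2]\le\int_0^\infty\min\big\{\eta,\ e^{-2t/(I\|g\|_2^2)}\big\}\,dt=\tfrac12I\|g\|_2^2\,\eta\log(e/\eta).
$$
Since $|g|\le\nu(\sqrt K\|g\|_2+V_+)$, the second inequality in (10) yields $\|1_Ag\|_2\le\|g\|_2/4$. Therefore
$$
\|g\|_2^2=\langle1_Ag,W\rangle\le\tfrac14\|g\|_2\|W\|_2 ,
$$
as required.

It follows that $\|W^\perp\|_2\ge\frac34\|W\|_2$. Also $|\langle M,W\rangle|\le K\nu\sqrt\eta\,\|W\|_2\le\frac14\|W\|_2$. This proves (11).

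**Step 2. The sample controls the error outside a small set.** Let $X\in\mathcal X_R$ and $\Delta=X-X^*$. Let $\tau\ge0$ be the smallest number with $P(|\Delta|>\tau)\le\eta$. Put $W=\Delta1\{|\Delta|>\tau\}$ and $W'=\Delta-W$. Lemma 8 applies to the set $\{|\Delta|>t\}$ for every $0\le t<\tau$. Thus
$$
\|W'\|_2^2\le\int_0^\tau2t\,P(|\Delta|>t)\,dt\le2\int_0^\tau2t\,P_n(|\Delta|>t)\,dt\le2\|\Delta\|_\Omega^2 .
$$
The function $\Phi$ is $(S+1)$-Lipschitz for $\|\cdot\|_2$, and $S\ge2$. By Lemma 7(i) and (11),
$$
\begin{aligned}
J(X)-J(X^*)&\ge\tfrac12\|W\|_2-(S+1)\|W'\|_2\\
&\ge\tfrac12\|\Delta\|_2-\big(S+\tfrac32\big)\sqrt2\,\|\Delta\|_\Omega\\
&\ge\tfrac12\|\Delta\|_2-3S\|\Delta\|_\Omega .
\end{aligned}
$$
This proves (a).

**Step 3. The noise.** Condition on the indices. Let $\mathcal Z$ be the set of unit vectors in $\mathbb R^n$ of the form $z_i=\beta(X-X^*)(\omega^{(i)})$, with $X\in\mathcal X_R$ and $\beta\in\mathbb R$.

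Consider the signs of $z_i-j/n$ for $i\le n$ and integers $|j|\le n$. These are at most $3n^2$ polynomials of degree $K+1\le d$ in $d$ variables. By (F2), they have at most $(24en^2)^d$ sign patterns. Two vectors with the same pattern are within distance $n^{-1/2}$, so $\mathcal Z$ has an $n^{-1/2}$-net of at most that size.

Apply the Gaussian tail bound to each point of the net. The approximation error is at most $\|\epsilon\|/\sqrt n$, and this is at most $\sigma(1+\sqrt{2\log(2/\delta)})$ with probability at least $1-\delta/2$. Hence, with probability at least $1-\delta$,
$$
\xi:=n^{-1/2}\sup_{z\in\mathcal Z}\epsilon^\top z\le C\sigma\sqrt{\frac{d\log n+\log(1/\delta)}n}\le\lambda S .
$$

Let $\hat X$ minimize (1), and put $\Delta=\hat X-X^*$. Comparing the objective at $\hat X$ and at $X^*$ gives
$$
\tfrac12\|\Delta\|_\Omega^2+\lambda\big(J(\hat X)-J(X^*)\big)\le\xi\|\Delta\|_\Omega .
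$$
By (a),
$$
\tfrac\lambda2\|\Delta\|_2\le4\lambda S\|\Delta\|_\Omega-\tfrac12\|\Delta\|_\Omega^2\le8\lambda^2S^2 .
$$
This proves (b). $\square$

## References

[1] M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 47, 1993.

[2] B. H. Bloom. Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM*, 13, 1970.

[3] S. Budzinskiy and N. Zamarashkin. Tensor train completion: local recovery guarantees via Riemannian optimization. arXiv:2110.03975.

[4] J.-F. Cai, J. Li, and D. Xia. Provable tensor-train format tensor completion by Riemannian optimization. *Journal of Machine Learning Research*, 23, 2022.

[5] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo, and A. S. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM Journal on Optimization*, 21, 2011.

[6] N. Ghadermarzy, Y. Plan, and Ö. Yılmaz. Near-optimal sample complexity for convex tensor completion. arXiv:1711.04965.

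[7] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[8] M. Imaizumi, T. Maehara, and K. Hayashi. On tensor train rank minimization: statistical efficiency and scalable algorithm. arXiv:1708.00132.

[9] B. Khavari and G. Rabusseau. Lower and upper bounds on the VC-dimension of tensor network models. arXiv:2106.11827.

[10] C. Lubich, I. V. Oseledets, and B. Vandereycken. Time integration of tensor trains. *SIAM Journal on Numerical Analysis*, 53, 2015.

[11] S. Mendelson. Learning without concentration. *Journal of the ACM*, 62, 2015.

[12] C. Mu, B. Huang, J. Wright, and D. Goldfarb. Square deal: lower bounds and improved relaxations for tensor recovery. arXiv:1307.5870.

[13] I. V. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 33, 2011.

[14] H. N. Phien, H. D. Tuan, J. A. Bengua, and M. N. Do. Efficient tensor completion: low-rank tensor train. arXiv:1601.01083.

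[15] N. Srebro, N. Alon, and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. *NIPS*, 2004.

[16] P. Trunschke. Convergence bounds for nonlinear least squares and applications to tensor recovery. arXiv:2108.05237.

[17] G. A. Watson. Characterization of the subdifferential of some matrix norms. *Linear Algebra and its Applications*, 170, 1992.

[18] M. Yuan and C.-H. Zhang. Incoherent tensor norms and their applications in higher order tensor completion. arXiv:1606.03504.

[19] R. Y. Zhang. Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018.
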